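\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Global Solution of Free-Endpoint Bilinear Ensemble Control Problems with Polylogarithmically Many Linear Ensemble Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free-endpoint quadratic optimal control of a bilinear ensemble is a nonconvex problem, and the iterative method of Wang and Li is guaranteed to converge only for a sufficiently large control weight. In this work, we construct a different iteration, also built on linear ensemble problems, for unconstrained controls, continuous data and any positive definite weight. Its whole sequence of controls converges R-quadratically to a global minimizer, even when the minimizers are degenerate or form a continuum. Counting exact solves of linear ensemble problems, a cost within $2^{-N}$ of the global minimum is certified after $O(N^\nu)$ solves, or $O(\log N)$ if $\nu=0$. Here $\nu$ is the largest nullity of the second variation at a global minimizer, and the implied constant depends on the problem and can be very large. We bound $\nu$ explicitly, independently of the state dimension and of the size of the ensemble. We also show, using ensembles with $\nu+1$ inputs, that the worst-case exponent cannot be lowered by any deterministic method that sees only the cost and its first two derivatives.
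\end{abstract}

\section{Introduction}
Many tasks in magnetic resonance, quantum engineering and neural stimulation require one input signal to serve a whole population of systems with dispersed parameters. The dynamics are often bilinear, and a standard design criterion adds the energy of the input to the mean terminal error. This criterion is nonconvex. Moreover, for a continuum of systems, both the control and the state are infinite-dimensional.

Most numerical methods for such problems aim at the necessary conditions. Building on Hofer and Tibken \cite{HT}, Wang and Li \cite{WL} solve a sequence of linear-quadratic problems. Their main result \cite[Theorem 1]{WL} is that the iteration contracts if the control weight $R$ is sufficiently large. They treat ensembles by sampling, state global optimality under further hypotheses on a limiting value function, and report an example in which the iteration fails for a smaller weight. Descent methods need no large weight, but their guarantees for general weights concern critical points. These include Krotov's method for bilinear regulators \cite{Halperin} and exact-increment methods for ensembles \cite{CPSA}. They also include monotonic schemes \cite{BS} and gradient flows \cite{Scagliotti}, for which \L ojasiewicz inequalities give convergence.

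Global guarantees come from moment relaxations \cite{LHPT}, from polynomial approximation of quantum propagators \cite{MV,Bondar}, and from complete search in function space \cite{HC14,HC19}. The closest complexity result is that of Houska and Chachuat \cite{HC19}. It applies to a much wider class of problems, but it covers a set of control coefficients ever more finely as the tolerance $\eps$ decreases, so its bounds grow at least like a power of $1/\eps$. We are not aware of a published bound for bilinear ensembles with an arbitrary weight that is polynomial in $\log(1/\eps)$.

In this paper, we prove such a bound and determine its exponent. We keep the problem of \cite{WL} and the use of linear-quadratic subproblems, and we change the iteration. Work is counted in exact solves of linear ensemble problems, called sweeps. For every $R\succ0$, the new iteration converges R-quadratically to one global minimizer. It certifies $N$ binary digits of the optimal cost with $O(N^\nu)$ sweeps, where $\nu$ is the largest nullity of the Hessian at a global minimizer, and with $O(\log N)$ sweeps if $\nu=0$ (Theorem \ref{thm:main} and Corollary \ref{cor:free}). We show that $\nu\le47\kappa$ for an explicit number $\kappa$ that tends to zero as $R$ grows (Theorem \ref{thm:kappa}). The size of $R$ thus governs only the cost of convergence. Conversely, on a family with $\nu\le d$, $\kappa\le8(d+3)$ and $d+1$ inputs, every deterministic method that sees only the cost, its gradient and its Hessian needs at least of order $(N/\log N)^d$ sweeps (Theorem \ref{thm:lower}). The iteration starts with an exhaustive search that is independent of $N$ but expensive, so these are results on the dependence on accuracy, and we make no claim of practical speed.

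The individual tools are classical. We use the analytic Lyapunov--Schmidt reduction, as in Simon \cite{Simon}, Newton's method, and \L ojasiewicz's distance inequality \cite{Loj}. Global minimization of a polynomial model appears in quantum control in \cite{MV,Bondar}. Here the number of variables of the model stays fixed as the accuracy increases. The bound on $\nu$ rests on the weak-type estimate for Volterra operators \cite{GK}; the eigenvalue asymptotics of second variations are studied in \cite{Agrachev,Baranzini}. The lower bound follows the adversary method of \cite{NY}.

In the next section, we state the problem, describe the iteration, prove its convergence and estimate the exponent. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:examples} discusses examples. The auxiliary estimates and the proof of Theorem \ref{thm:kappa} are in the Appendix.

\section{Global Optimal Control of Inhomogeneous Bilinear Ensembles}
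Let $K$ be a compact subset of a Euclidean space, and let $\mu$ be a Borel probability measure on $K$. We consider
\begin{align}
\min\quad & J(u)=\frac12\int_0^{t_f}u^TRu\,dt+\Phi(u),\qquad \Phi(u)=\int_K|X(t_f,\beta)-X_d(\beta)|^2\,d\mu(\beta),\nonumber\\
\text{s.t.}\quad & \dot X=A(\beta)X+B(\beta)u+\Big[\sum_{i=1}^mu_iB_i(\beta)\Big]X+g(\beta),\qquad X(0,\beta)=X_0(\beta),\tag{P1}\label{P1}
\end{align}
where $X(t,\beta)\in\R^n$, $u\in\U=L^2([0,t_f];\R^m)$, $R\succ0$, and $A,B,B_i,g,X_0,X_d$ are continuous on $K$. A point mass $\mu$ gives a single system, and normalized Lebesgue measure gives the continuum ensemble of \cite{WL}.

Taking $R^{1/2}u$ as the control, we assume that $R=I$ unless a weight is displayed. The original weight is then contained in $B$ and the $B_i$. We write $\|\cdot\|$ for the norm of $\U$ and for operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Put
\[
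b=\max_K\Big(\sum_i\|B_i\|^2\Big)^{1/2},\qquad \rho=\sqrt{2J(0)+1},\qquad \Ball=\{u\in\U:\|u\|\le\rho\}.
\]
Let $M\ge1$ be a common bound for $t_f$, $b$, $\|A\|$, $\|B\|_F$, $|g|$, $|X_0|$ and $|X_d|$. Let $J^*=\inf J$, and let $\Sol$ be the set of global minimizers. Every $u$ with $J(u)\le J^*+\frac12$ lies in $\Ball$.

For a given $u$, set $A_u=A+\sum_iu_iB_i$ and $G=B+[B_1X,\dots,B_mX]$. The co-state $P$ and the transition matrix $\Psi$ solve
\begin{equation}\label{eq:costate}
\dot P=-A_u^TP,\quad P(t_f)=2(X(t_f)-X_d),\qquad\quad \dot\Psi=A_u\Psi,\quad\Psi(0)=I.
\end{equation}
The first variation $Y$ of $X$ in a direction $v$ solves $\dot Y=A_uY+Gv$, $Y(0)=0$. The second variation solves the same equation with $Gv$ replaced by $2(\sum_iv_iB_i)Y$. Pairing both with $P$ gives
\begin{align}
\nabla J(u)&=u+\int_KG^TP\,d\mu,\label{eq:grad}\\
\langle\nabla^2J(u)v,v\rangle&=\|v\|^2+2\int_K|Y(t_f)|^2d\mu+2\int_0^{t_f}\!\!\int_KP^T\Big[\sum_iv_iB_i\Big]Y\,d\mu\,dt.\label{eq:hess}
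\end{align}
The last two terms have bounded integral kernels, so $\nabla^2J(u)$ is the identity plus a compact operator. Eigenvalues are always counted with multiplicity.

\begin{lemma}\label{lem:basic}
The functional $J$ extends to an entire function on the complexification of $\U$. There is a number $L\ge1$, depending only on $M$, such that
\begin{enumerate}
\item[(a)] $J$ and its first three derivatives are bounded in norm by $L$ at all complex controls within distance $1/L$ of $\Ball$;
\item[(b)] $\|\frac{d}{dt}\nabla\Phi(u)\|\le L$ for $u\in\Ball$.
\end{enumerate}
The set $\Sol$ is nonempty and lies in the compact set $\mathcal C=\{u\in\Ball\cap H^1:\|\dot u\|\le L\}$. Every minimizing sequence has a subsequence converging in $\U$ to a point of $\Sol$. The map $u\mapsto(X,P)$ is Lipschitz on bounded sets, for the supremum norm on $[0,t_f]\times K$.
\end{lemma}

\noindent{\it Proof:} See Appendix \ref{app:basic}.

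\medskip
In particular, optimal controls are continuous, so they are also optimal in the piecewise continuous class used in \cite{WL}. We fix any $L\ge1$ satisfying (a) and (b), and define
\[
\nu=\max_{u\in\Sol}\ \dim\ker\nabla^2J(u).
\]
Theorem \ref{thm:kappa} below, whose proof is independent of the iteration, shows that $\nu$ is finite.

\subsection{Iteration Procedures}
Once $u$ is fixed, the state equation and \eqref{eq:costate} are time-varying linear ensemble systems. For a finite-dimensional subspace $E\subset\U$, they determine the linear-quadratic ensemble problem
\begin{align}
\min_{v\perp E}\quad&\langle\nabla J(u),v\rangle+\frac12\|v\|^2+\int_0^{t_f}\!\!\int_KP^T\Big[\sum_iv_iB_i\Big]Y\,d\mu\,dt+\int_K|Y(t_f)|^2d\mu,\nonumber\\
\text{s.t.}\quad&\dot Y=A_uY+Gv,\qquad Y(0,\beta)=0.\tag{P2}\label{P2}
\end{align}
By \eqref{eq:hess}, replacing $u$ by $u+v$ is a Newton step for $J$ in the directions orthogonal to $E$.

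A \emph{sweep} computes $X$, $P$ and $\Psi$ at one control, and hence $J$, $\nabla J$ and $\nabla^2J$. It is followed by at most one solution of \eqref{P2} or, in Step 0 only, one computation of the Hessian eigenpairs below a threshold. As in \cite{WL}, linear problems are assumed to be solved exactly.

The idea is to set aside the few directions in which Newton's method does not contract, and to run it for all values of these coordinates at once by interpolation. The procedure has an integer parameter $d\ge0$.

\medskip\noindent{\bf Step 0 (Localization).} For $\gamma=\frac12,\frac14,\frac18,\dots$, put
\begin{equation}\label{eq:radii}
r_a=\frac{\gamma^2}{64L^2},\qquad r_w=\frac{\gamma}{16L},\qquad h=\frac{r_a}{2(d+1)}.
\end{equation}
Sweep the finite $h$-net $\mathcal N\subset\mathcal C$ of Appendix \ref{app:basic}. Call $c\in\mathcal N$ a \emph{center} if
\[
\|\nabla J(c)\|\le Lh\qquad\text{and}\qquad J(c)\le\min_{\mathcal N}J+\gamma/2.
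\]
Stop at the first $\gamma$ for which $\nabla^2J(c)$ has at most $d$ eigenvalues in $(-\infty,\gamma)$ at every center. Let $E_c$ be the span of the corresponding eigenvectors, and let $F_c=E_c^\perp$. In orthonormal coordinates on $E_c$, let $I_c=[-h,h]^{\dim E_c}$, which is a point if $E_c=\{0\}$. Set $u^{(0)}=0$, and let $W_c^{(0)}:I_c\to F_c$ be the zero map.

\medskip
For $k\ge0$, let $N_k=2^{k+2}$ and $\eps_k=2^{-N_k}$, so that $\eps_0=\frac1{16}$ and $\eps_{k+1}=\eps_k^2$. For $k\ge1$, let $D_k$ and then $s_k$ be the least positive integers with
\begin{equation}\label{eq:degree}
(D_k+1)^d\,2^{-D_k}\le\eps_k^4,\qquad 2^{s_k}N_{k-1}\ge D_k.
\end{equation}
Iteration $k\ge1$ consists of the following three steps.

\medskip\noindent{\bf Step 1 (Linear-quadratic updates).} For each center $c$, take the tensor Chebyshev grid on $I_c$ with $D_k+1$ nodes per coordinate. At each node $a$, start from $w=W_c^{(k-1)}(a)$ and repeat $s_k$ times: solve \eqref{P2} with $u=c+a+w$ and $E=E_c$, and replace $w$ by $w+v$.

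\medskip\noindent{\bf Step 2 (Interpolation).} Let $W_c^{(k)}$ and $p_c^{(k)}$ be the polynomials, of degree at most $D_k$ in each coordinate, that interpolate the final values of $w$ and of $J(c+a+w)$. Put $U_c^{(k)}(a)=c+a+W_c^{(k)}(a)$.

\medskip\noindent{\bf Step 3 (Selection).} Over all centers $c$ and all $a\in I_c$, find a pair $(c_k,a_k)$ that minimizes
\begin{equation}\label{eq:select}
p_c^{(k)}(a)+\eps_k\|U_c^{(k)}(a)-u^{(k-1)}\|^2
\end{equation}
to within $\eps_k^4$. Set $u^{(k)}=U_{c_k}^{(k)}(a_k)$.

\medskip
For each center, \eqref{eq:select} is a known polynomial in at most $d$ variables, so Step 3 needs no sweeps. Its proximal term prevents the iterates from wandering among different global minimizers.

\subsection{Convergence of the Iterative Method}
Call $\gamma_0\in(0,\frac12]$ a \emph{gap for $d$} if $\nabla^2J(u)$ has at most $d$ eigenvalues in $(-\infty,\gamma_0)$ whenever $J(u)\le J^*+\gamma_0$.

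\begin{theorem}\label{thm:main}
Consider \eqref{P1} with any weight $R\succ0$, and let $d\ge\nu$. Then a gap for $d$ exists, Step 0 terminates, and every problem \eqref{P2} in Step 1 has a unique solution. Moreover:
\begin{enumerate}
\item[(i)] For all $k\ge1$,
\[
0\le J(u^{(k)})-J^*\le C_0\,\eps_k,\qquad C_0=8L+(2\rho+2)^2.
\]
\item[(ii)] There are a global minimizer $u^*$ and constants $C_1$ and $\sigma\in(0,1]$, depending on the problem, such that the controls and their states and co-states satisfy
\[
\|u^{(k)}-u^*\|+\sup_{t,\beta}\big(|X^{(k)}-X^*|+|P^{(k)}-P^*|\big)\le C_1\,2^{-\sigma2^{k+2}}.
\]
\item[(iii)] For $N\ge2$, the bound in (i) is at most $2^{-N}$ after at most $C_2N^d$ sweeps if $d\ge1$, and $C_2\log N$ sweeps if $d=0$. The constant $C_2$ depends only on $M$, $m$, $d$ and a gap for $d$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof:}
\emph{Termination.} Suppose that there is no gap. Then there are controls $u_l$ with $J(u_l)\le J^*+1/l$ whose Hessians have $d+1$ eigenvalues below $1/l$. By Lemma \ref{lem:basic}, a subsequence converges to some $\bar u\in\Sol$. The operator $\nabla^2J(\bar u)$ is nonnegative, differs from the identity by a compact operator, and has nullity at most $d$. It is therefore bounded below by some $\delta>0$ on a subspace of codimension at most $d$. Far along the subsequence, $\nabla^2J(u_l)\ge\delta/2$ on that subspace, which contradicts the min-max principle. Hence a gap $\gamma_0$ exists.

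In each round of Step 0, every $\bar u\in\Sol$ is within $h$ of some $c\in\mathcal N$. Since $\nabla J(\bar u)=0$,
\[
\|\nabla J(c)\|\le Lh,\qquad J(c)\le J^*+Lh^2/2\le J^*+\gamma/2.
\]
Thus this $c$ is a center, and every center has cost at most $J^*+\gamma$. Consequently, Step 0 stops with $\gamma\ge\gamma_0/2$.

\smallskip
\emph{Contraction.} Fix a center $c$. Let $\Pi$ be the orthogonal projection onto $F_c$, and let $H$ be the restriction of $\nabla^2J(c)$ to $F_c$, so that $H\ge\gamma$. For $a$ and $w$ in the complexifications of $E_c$ and $F_c$, with $\|a\|<r_a$ and $\|w\|\le r_w$, define
\[
T_a(w)=w-H^{-1}\Pi\nabla J(c+a+w).
\]
By Lemma \ref{lem:basic}(a) and \eqref{eq:radii},
\[
\|T_a'(w)\|\le\frac{L(r_a+r_w)}{\gamma}\le\frac18,\qquad \|T_a(0)\|\le\frac{L(h+r_a)}{\gamma}\le\frac{r_w}{2}.
\]
So $T_a$ is a contraction of the ball $\|w\|\le r_w$ into itself. Its fixed point $w_c(a)$ is a uniform limit of holomorphic functions of $a$, and is therefore holomorphic. It is real for real $a$, and has Lipschitz constant at most $8L/(7\gamma)$. Put
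\[
u_c(a)=c+a+w_c(a),\qquad j_c(a)=J(u_c(a)).
\]
Then $j_c$ is holomorphic and bounded by $L$ for $\|a\|<r_a$, and $j_c\ge J^*$ at real points.

If $\bar u\in\Sol$ is within $h$ of $c$, then $\bar u=c+\bar a+\bar w$ with $\bar a\in I_c$, $\bar w\in F_c$ and $\|\bar w\|\le h\le r_w$. Since $\nabla J(\bar u)=0$, the vector $\bar w$ is the fixed point of $T_{\bar a}$. Hence
\begin{equation}\label{eq:cover}
\Sol\subset\bigcup_cu_c(I_c).
\end{equation}

\smallskip
\emph{Newton steps.} For $a\in I_c$ and real $w\in F_c$, let $e(w)=(L/\gamma)\|w-w_c(a)\|$. Suppose that $e(w)\le\frac1{16}$, and put $u=c+a+w$. Then $\|w\|\le2r_w$ and $\|u-c\|<\gamma/(4L)$, so $\Pi\nabla^2J(u)\ge\gamma/2$ on $F_c$. Problem \eqref{P2} therefore has a unique solution $v\in F_c$, characterized by $\Pi\nabla^2J(u)v=-\Pi\nabla J(u)$. Expanding $\Pi\nabla J(u_c(a))=0$ about $u$ gives
\[
\big\|\Pi\nabla^2J(u)\big(w+v-w_c(a)\big)\big\|\le\frac L2\|w-w_c(a)\|^2,
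\]
and so
\begin{equation}\label{eq:newton}
e(w+v)\le e(w)^2.
\end{equation}

\smallskip
\emph{Interpolation.} The Lebesgue constant of $D+1$ Chebyshev nodes is at most $1+\frac2\pi\ln(D+1)\le D+1$ \cite{Rivlin}. Hence the interpolation operator $\mathcal I_k$ of Step 2 has norm at most $(D_k+1)^d$ in the supremum norm.

Let $f$ be a holomorphic function on $\|a\|<r_a$, with values in a Hilbert space and bounded by $S$. On $I_c$ we have $\|a\|\le r_a/2$. Cauchy's estimate for $\zeta\mapsto f(\zeta a)$ then bounds the homogeneous Taylor term of degree $l$ by $S2^{-l}$. Thus the Taylor polynomial of degree $D_k$ has error at most $S2^{-D_k}$ on $I_c$. Since $\mathcal I_k$ reproduces this polynomial, \eqref{eq:degree} gives
\begin{equation}\label{eq:interp}
\sup_{I_c}\|f-\mathcal I_kf\|\le2S\eps_k^4.
\end{equation}

We claim that $e(W_c^{(k)}(a))\le\eps_k$ on $I_c$ for all $k$. For $k=0$ this is the bound $\|w_c\|\le r_w$. Assume it for $k-1$. By \eqref{eq:newton} and \eqref{eq:degree}, the final value at each node in Step 1 satisfies $e(w)\le2^{-D_k}$. Applying \eqref{eq:interp} to $w_c$ and $j_c$, and adding the interpolated nodal errors, we obtain on $I_c$
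\begin{align}
\|W_c^{(k)}-w_c\|&\le2r_w\eps_k^4+\frac\gamma L\eps_k^4\le\frac{2\gamma}{L}\eps_k^4\le\eps_k^4,\label{eq:errW}\\
|p_c^{(k)}-j_c|&\le2L\eps_k^4+\gamma\eps_k^4\le3L\eps_k^4.\label{eq:errp}
\end{align}
Since $2\eps_k^4\le\eps_k$, the claim follows. In particular, all Newton steps are well defined. From \eqref{eq:errW} we also have
\begin{equation}\label{eq:errJ}
|J(U_c^{(k)}(a))-j_c(a)|\le L\eps_k^4,\qquad a\in I_c.
\end{equation}

\smallskip
\emph{Global optimality.} Let $\delta_k=\dist(u^{(k)},\Sol)$, and note that $\delta_k\le2\rho+1$. By \eqref{eq:cover}, a point of the compact set $\Sol$ nearest to $u^{(k-1)}$ has the form $u_c(\bar a)$ with $\bar a\in I_c$. Comparing $(c_k,a_k)$ with $(c,\bar a)$ in \eqref{eq:select}, and using \eqref{eq:errW}--\eqref{eq:errJ}, yields
\begin{equation}\label{eq:key}
J(u^{(k)})-J^*+\eps_k\|u^{(k)}-u^{(k-1)}\|^2\le8L\eps_k^4+\eps_k(\delta_{k-1}+\eps_k^4)^2.
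\end{equation}
This proves (i).

\smallskip
\emph{Convergence of the controls.} We use \L ojasiewicz's distance inequality \cite{Loj}: if $f$ is real analytic on an open subset of a Euclidean space and has a nonempty zero set $Z$, then on each compact subset $\dist(a,Z)\le C|f(a)|^\sigma$ for some $C$ and $\sigma>0$.

Apply it to $j_c-J^*$ on the real ball $\|a\|<r_a$. The Lipschitz map $u_c$ sends the zeros of this function into $\Sol$, so
\begin{equation}\label{eq:loj}
\dist(u_c(a),\Sol)\le C\,(j_c(a)-J^*)^\sigma,\qquad a\in I_c.
\end{equation}
If there are no zeros, \eqref{eq:loj} holds because $j_c-J^*$ has a positive minimum on $I_c$. It is also clear when $I_c$ is a point. As there are finitely many centers, one constant $C$ and one $\sigma\in(0,1]$ serve for all of them.

By (i), \eqref{eq:errW}, \eqref{eq:errJ} and \eqref{eq:loj}, we have $\delta_k\le C'\eps_k^\sigma$. Dropping the nonnegative term $J(u^{(k)})-J^*$ from \eqref{eq:key} and dividing by $\eps_k$ now gives
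\[
\|u^{(k)}-u^{(k-1)}\|^2\le8L\eps_k^3+(\delta_{k-1}+\eps_k^4)^2\le C''\eps_{k-1}^{2\sigma}.
\]
Since $\sum_{l\ge k}\eps_l^\sigma\le\eps_k^\sigma/(1-16^{-\sigma})$, the sequence converges to a limit $u^*$ with $\|u^{(k)}-u^*\|=O(\eps_k^\sigma)$. By (i), $u^*\in\Sol$. The last statement of Lemma \ref{lem:basic} completes the proof of (ii).

\smallskip
\emph{Number of sweeps.} Since $\gamma\ge\gamma_0/2$, the estimate \eqref{eq:net} bounds the cost of Step 0 and the number of centers in terms of $M$, $m$, $d$ and $\gamma_0$. By \eqref{eq:degree}, there is an absolute constant $C$ with
\begin{equation}\label{eq:Dk}
D_k\le C(d+1)^2N_k,\qquad s_k\le C(d+1).
\end{equation}
Iteration $k$ uses at most $(s_k+1)(D_k+1)^d$ sweeps per center. We stop at the first $k\ge1$ with $N_k\ge N+\log_2C_0$. Because $N_k$ doubles at each iteration, summation gives (iii). \hfill$\Box$

\begin{remark}\rm
Step 3 also has polynomial cost for fixed $d$. Feasibility of $s$ polynomial inequalities of degree at most $D$ in $d$ real variables can be decided with $(sD)^{O(d)}$ real arithmetic operations and comparisons \cite{Renegar}. Bisection on the value of \eqref{eq:select} finds a feasible level within $\eps_k^4/2$ of the minimum. Repeated halving of $I_c$ then finds a small box that meets this sublevel set. Markov's inequality bounds the gradient of \eqref{eq:select} by $O(D_k^2/h)$, so $O(N_k)$ decisions suffice. Given the inner products of the nodal controls and $u^{(k-1)}$, the total is $O(N^{O(d)})$ operations for $d\ge1$.
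\end{remark}

\begin{remark}\rm
As observed in \cite[Section 3.2]{WL}, the mean of a bilinear ensemble with additive Wiener or Poisson noise obeys the state equation of \eqref{P1}. Theorem \ref{thm:main} therefore applies to such ensembles when the terminal cost measures the error of the mean.
\end{remark}

\subsection{Dependence on the Control Weight}
We now give a value of $d$ that is always admissible. With a superscript $s$ denoting the symmetric part of a matrix, let
\begin{align*}
\Gamma&=\max_K\ \exp\Big[t_f\|A^s\|+\sqrt{t_f}\,\rho\Big(\sum_i\|B_i^s\|^2\Big)^{1/2}\Big],\\
\xi&=\Gamma\max_K\big(|X_0|+t_f|g|+\sqrt{t_f}\,\rho\|B\|_F\big),\\
\kappa&=2t_f\Gamma^3\,b\,\big(\xi+\max_K|X_d|\big)\big(b\xi+\max_K\|B\|_F\big).
\end{align*}
If the original weight is multiplied by $r$, then $B$ and the $B_i$ are multiplied by $r^{-1/2}$, while $\rho$ is unchanged. Hence $\kappa=O(1/r)$ as $r\to\infty$.

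\begin{theorem}\label{thm:kappa}
For every $u\in\Ball$, the operator $\nabla^2J(u)$ has at most $47\kappa$ eigenvalues in $(-\infty,\frac12)$. Consequently, $\nu\le47\kappa$, the number $\frac12$ is a gap for $d=\lfloor47\kappa\rfloor$, and for this $d$ the constant $C_2$ is bounded in terms of $M$ and $m$ alone. If $\mu$ is supported on $q$ points, then also $\nu\le nq$.
\end{theorem}

\noindent{\it Proof:} See Appendix \ref{app:kappa}.

\medskip
For sufficiently large weights, which is the regime of \cite{WL}, we may thus take $d=0$, and $O(\log N)$ sweeps suffice. In general, the exponent $\nu$ is attained without being known.

\begin{corollary}\label{cor:free}
Run the procedures with $d=0,1,\dots,\lfloor47\kappa\rfloor$ in turn, one sweep at a time. Then a control with cost at most $J^*+2^{-N}$ is certified after $O(N^\nu)$ sweeps if $\nu\ge1$, and after $O(\log N)$ sweeps if $\nu=0$.
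\end{corollary}

\noindent{\it Proof:} Suppose that Step 0 terminates for some $d$. Each $\bar u\in\Sol$ is within $h$ of a center $c$, so the form $\nabla^2J(\bar u)$ is at least $\gamma-Lh>0$ on $F_c$. Its nullity is then at most $d$. Thus Step 0 terminates exactly when $d\ge\nu$, and the bound in Theorem \ref{thm:main}(i) is valid for every run that produces iterates. The run with $d=\nu$ receives a fixed share of the sweeps. \hfill$\Box$

\medskip
We say that an ensemble is of \emph{Bloch type} if $A$ and the $B_i$ are skew-symmetric, $B=0$, $g=0$, and $|X_0|=|X_d|=1$. In this case $\Gamma=\xi=1$, and
\begin{equation}\label{eq:bloch}
\kappa=4t_fb^2.
\end{equation}
This number is independent of the drift and inversely proportional to the weight.

\begin{corollary}\label{cor:bloch}
For ensembles of Bloch type and $d=\lfloor47\kappa\rfloor$, one can take $\log C_2$ bounded by a universal polynomial in $m$, $\kappa$ and $t_f\max_K\|A\|$.
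\end{corollary}

\noindent{\it Proof:} Rescale time and the control so that $t_f=1$ and $R=I$. This replaces $A$ by $t_fA$, and gives $b^2=\kappa/4$ and $\rho\le3$. If $u$ is real and $v$ is complex with $\|v\|\le1/(1+b)$, skew-symmetry gives $\frac{d}{dt}|X|\le b|v||X|$ for the control $u+v$. Hence $|X|\le3$ and $|\Phi|\le16$. Cauchy's estimates bound the first three derivatives of $\Phi$ by $C(1+b)^3$ within distance $1/(2+2b)$ of the real controls. For $u\in\Ball$, differentiating \eqref{eq:grad} in time gives $\|\frac{d}{dt}\nabla\Phi(u)\|\le4b(\max\|A\|+b\rho)$.

We may therefore take $L=C(1+b)^3(1+\max\|A\|)$, with $C$ absolute. Step 0 stops at $\gamma=\frac12$, so $1/h=512L^2(d+1)$. The claim follows from \eqref{eq:net} and \eqref{eq:Dk}. \hfill$\Box$

\section{Optimality of the Exponent}\label{sec:lower}
Apart from a priori bounds, the iteration uses the ensemble only through $J$, $\nabla J$ and $\nabla^2J$. We compare it with all deterministic methods of this kind. Such a method chooses controls adaptively, receives these three objects exactly at each of them, and finally outputs a control. We allow it unlimited computation and full knowledge of all data except the target $X_d$. Methods that inspect $X_d(\beta)$ or the individual co-states are outside this comparison.

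\begin{theorem}\label{thm:lower}
For every $d\ge1$, there is a family of Bloch-type ensembles with $n=3$, $m=d+1$ and $\kappa\le8(d+3)$, differing only in $X_d$, with the following properties.
\begin{enumerate}
\item[(i)] The members have a common gap for $d$. In particular, $\nu\le d$, and Theorem \ref{thm:main} reaches accuracy $2^{-N}$ with at most $CN^d$ sweeps, uniformly on the family.
\item[(ii)] Suppose that a deterministic method as above uses at most $q$ queries and, for every member, outputs a control with cost at most $J^*+2^{-N}$. Then $q\ge c\,(N/\log N)^d$ for all sufficiently large $N$, where $c>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof:}
\emph{The family.} Let $K$ be the unit ball of $\R^m$ with normalized Lebesgue measure $\mu$, and let $t_f=1$ and $R=rI$. Let $\Omega$ generate the rotations of $\R^3$ about the third axis, and consider
\[
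\dot X=(\beta\cdot u)\,\Omega X,\qquad X_0=(1,0,0)^T.
\]
With $z=\int_0^1u\,dt$, the final state is $(\cos\beta\cdot z,\ \sin\beta\cdot z,\ 0)^T$. For a continuous $f:K\to\mathbb C$ with $|f|\le\delta\le\frac14$, take the unit target
\[
X_d=\Big(\operatorname{Re}f-\tfrac12,\ \operatorname{Im}f,\ \sqrt{1-|f-\tfrac12|^2}\Big)^T.
\]
The cost is
\begin{equation}\label{eq:Jf}
J_f(u)=J_0(u)-2\operatorname{Re}\int_Kf(\beta)e^{-i\beta\cdot z}d\mu,\qquad J_0(u)=\frac r2\|u\|^2+2+F(|z|^2),
\end{equation}
where $F(s)=\int_K\cos(\sqrt s\,\beta_1)\,d\mu$. The function $F$ is entire and bounded on $[0,\infty)$, with $F'(0)=-\frac1{2(m+2)}$. It is not affine, so $F''$ has at most countably many zeros. Choose
\[
\frac1{2(m+2)}<r<\frac1{m+2}
\]
such that $F'\ne-r/2$ at each of these zeros. By \eqref{eq:bloch}, $\kappa=4/r\le8(d+3)$.

Since $\|u\|^2=|z|^2+\|u-z\|^2$, the minimizers of $J_0$ are the constant controls $z$ for which $s=|z|^2$ minimizes $rs/2+F(s)$ on $[0,\infty)$. The derivative of this function at $0$ is negative. So each minimizing $s$ is positive, with $F'(s)=-r/2$ and, by the choice of $r$, $F''(s)>0$. At such a control, the Hessian is $4F''(s)zz^T$ on constant directions and $rI$ on their orthogonal complement. Its nullity is $m-1=d$.

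By Theorem \ref{thm:main}, $J_0$ has a gap $\gamma_0$ for $d$. We have $|J_f-J_0|\le2\delta$, and in the normalized control the Hessians differ by at most $2\delta/r$. Fix $\delta=r\gamma_0/8$. Then $\gamma_0/2$ is a gap for every $J_f$, which proves (i).

\smallskip
\emph{Polynomial perturbations.} Let $|z|=\rho_*$ be a sphere of minimizers of $J_0$. Fix an even continuous function $\varphi\ge0$, supported in $|\beta|\le\min\{\frac12,1/\rho_*\}$, with $\int\varphi\,d\mu=1$. Then $\psi(z)=\int\varphi(\beta) e^{-i\beta\cdot z}d\mu$ is real, and $\psi\ge\cos1>\frac12$ on the sphere.

Let $Q$ be a real polynomial in $d$ variables, of total degree at most $D$, where $D\ge1$. Write $\|Q\|_1$ for the sum of the moduli of its coefficients, and suppose that $\|Q\|_1=1$. Put $y(z)=\big(\sin\frac{z_1}{2D},\dots,\sin\frac{z_d}{2D}\big)$. Expanding the sines gives a finite sum
\[
Q(y(z))=\sum_\omega c_\omega e^{-i\omega\cdot z},\qquad|\omega|\le\tfrac12,\qquad\sum_\omega|c_\omega|\le1.
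\]
Let $\delta'=\delta/\max\varphi$. The function $f(\beta)=\delta'\sum_\omega c_\omega\varphi(\beta-\omega)$ is supported in $K$ and satisfies $|f|\le\delta$. By \eqref{eq:Jf},
\begin{equation}\label{eq:pert}
J_f(u)=J_0(u)-2\delta'\psi(z)\,Q(y(z)).
\end{equation}

Put $\rho_1=\min\{1,\rho_*/\sqrt d\}$ and $\tau=\rho_1/(4D)$. Since $z_m$ does not enter $y$, the image of the sphere under $y$ contains $[-\tau,\tau]^d$. The Lagrange polynomials $\ell_j$ for $D+1$ equally spaced nodes in $[-1,1]$ satisfy
\[
\sum_{j=0}^D\|\ell_j\|_1\le\sum_{j=0}^D\frac{D^D}{j!\,(D-j)!}=\frac{(2D)^D}{D!}\le6^D.
\]
The polynomial $x\mapsto Q(\tau x)$ has coefficient norm at least $\tau^D$. Tensor interpolation therefore gives
\begin{equation}\label{eq:large}
\max_{|z|=\rho_*}|Q(y(z))|\ge\tau^D6^{-dD}.
\end{equation}

\smallskip
\emph{The adversary.} Run the method on $J_0$. Let $z^1,\dots,z^{q+1}$ be the integrals of its queries and of its output, with repetitions if it stops early. Let $D$ be the least positive integer with
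\[
\binom{D+d}{d}>(q+1)\binom{d+2}{2},
\]
so that $D\le C(q+1)^{1/d}$. By counting dimensions, there is a polynomial $Q$ as above that vanishes, together with its first and second derivatives, at every $y(z^l)$. Choose its sign so that the maximum in \eqref{eq:large} is attained at a positive value of $Q$.

By \eqref{eq:pert}, the method receives the same answers from $J_f$ as from $J_0$. It thus returns the same control $\hat u$, and $J_f(\hat u)=J_0(\hat u)\ge\min J_0$. On the other hand, \eqref{eq:pert} and \eqref{eq:large} give $\min J_f\le\min J_0-\delta'\tau^D6^{-dD}$. Hence
\[
2^{-N}\ge\delta'\Big(\frac{\rho_1}{4\cdot6^dD}\Big)^D.
\]
This means $N\le CD\log(D+1)$, so $D\ge c'N/\log N$, and (ii) follows. \hfill$\Box$

\begin{remark}\rm
On this family, the upper and lower bounds differ by a factor $O((\log N)^d)$. For Bloch-type ensembles with $\kappa\le\kappa_0$, where $\kappa_0\ge32$ and the number of inputs is unrestricted, the best worst-case exponent in this model lies between $\kappa_0/8-4$ and $47\kappa_0$. Also, for $d\ge2$, no method in this model with a bounded number of sweeps per iteration can approach the global minimum at a linear rate uniformly on the family. Some growth of the work per iteration, as in Step 1, is therefore necessary.
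\end{remark}

\section{Examples}\label{sec:examples}
We apply the results to two design problems considered in \cite{WL} and to a degenerate problem.

\begin{example}[Coherence Transfer]\rm
The two-spin model of \cite[Example 3]{WL}, with the final time fixed, is a single system with $n=6$. The iteration of \cite{WL} is reported there to converge for $R=1.8I$ and to fail for $R=I$. Theorem \ref{thm:kappa} gives $\nu\le6$ for every weight. The present iteration with $d=6$ therefore converges to a globally optimal pulse for every $R\succ0$, and certifies $N$ digits of the cost with $O(N^6)$ sweeps.
\end{example}

\begin{example}[Broadband Excitation]\rm
The Bloch equations of \cite[Example 2]{WL} have a dispersed Larmor frequency and two control generators of norm one. For $R=rI$, formula \eqref{eq:bloch} gives $\kappa=8t_f/r$. Theorem \ref{thm:main} applies directly to the continuum of spins. The bound $47\kappa$ on the exponent is the same for every bandwidth, which affects only the constant in Corollary \ref{cor:bloch}.
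\end{example}

\begin{example}[A Sphere of Optimal Pulses]\rm
For the cost $J_0$ in \eqref{eq:Jf}, the control $u=0$ satisfies the first-order necessary conditions but is not optimal. The optimal controls fill spheres of dimension $d$, so none is isolated. No map that fixes all of them can be a contraction near one of them. Theorem \ref{thm:main}(ii) nevertheless gives R-quadratic convergence to a single optimal control.
\end{example}

\section{Conclusion}
We have shown that the free-endpoint quadratic problem for an inhomogeneous bilinear ensemble can be solved globally, for every positive definite weight, with a number of exact linear ensemble solves that is polynomial in the number of digits. The degree is the largest nullity of the second variation at a global minimizer. It is optimal in the worst case among deterministic methods that use the cost and its first two derivatives. We have not treated control constraints or the discretization of the linear subproblems. It also remains open whether the lower bound persists with a fixed number of inputs, and whether the factor $(\log N)^d$ between the bounds can be removed.

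\section{Appendix}
\subsection{The Proof of Lemma \ref{lem:basic} and the Net}\label{app:basic}
For complex $u$ we have $\|A_u(t,\beta)\|\le M+M|u(t)|$. The $l$th term of the Picard series for $X$ is a continuous polynomial in $u$ with values in $C([0,t_f]\times K;\mathbb C^n)$. On any ball of controls it is bounded by $C^{l+1}/l!$, where $C$ depends only on $M$ and the radius. Thus $X$ is an entire function of $u$, bounded on bounded sets, and the same argument applies to $P$.

Extend $J$ by writing its squares as $u^Tu$ and $(X-X_d)^T(X-X_d)$, without conjugation. Then $J$ is entire and bounded on bounded sets. Since $\rho$ is bounded in terms of $M$, Cauchy's estimates give (a) and the Lipschitz property of $(X,P)$. On $\Ball$, the differential equations give $|\dot X|+|\dot P|\le C(1+|u(t)|)$. Differentiating $\nabla\Phi(u)=\int_KG^TP\,d\mu$ in time proves (b).

It follows that $\nabla\Phi(\Ball)$ is bounded in $H^1$, and hence relatively compact in $\U$. If $u_l\rightharpoonup u$ in $\Ball$, the mean value theorem gives points $\tilde u_l\in\Ball$ with
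\[
\Phi(u_l)-\Phi(u)=\langle\nabla\Phi(\tilde u_l),u_l-u\rangle\to0.
\]
A minimizing sequence eventually lies in $\Ball$, so it has a weakly convergent subsequence. By lower semicontinuity of the norm, the limit is a minimizer. Convergence of both $J$ and $\Phi$ forces convergence of the norms, so the subsequence converges strongly. Finally, a minimizer satisfies $u=-\nabla\Phi(u)$, and so belongs to $\mathcal C$. \hfill$\Box$

\medskip
To construct the net, expand $u\in\mathcal C$ in the orthonormal cosine basis of $L^2[0,t_f]$, with coefficients $\hat u_j\in\R^m$. Then $\|\dot u\|^2=\sum_j(\pi j/t_f)^2|\hat u_j|^2$. Discard the terms with $j>j_0=\lceil t_fL/h\rceil$. Round the remaining $m_0=m(j_0+1)$ real coefficients toward zero to multiples of $h/(2\sqrt{m_0})$. Each of these two operations moves $u$ by at most $h/2$ and keeps it in $\mathcal C$. The resulting controls form an $h$-net $\mathcal N\subset\mathcal C$ with
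\begin{equation}\label{eq:net}
|\mathcal N|\le\big(1+4\rho\sqrt{m_0}/h\big)^{m_0}.
\end{equation}

\subsection{The Proof of Theorem \ref{thm:kappa}}\label{app:kappa}
Let $\mathcal H=L^2(K,\mu;\mathbb C^n)$. For a continuous family of linear maps $f(t):\mathbb C^m\to\mathcal H$, put
\[
\|f\|_2^2=\int_0^{t_f}\operatorname{tr}\big(f(t)^*f(t)\big)\,dt,\qquad(V_fv)(t)=f(t)^*\int_0^tf(s)v(s)\,ds.
\]
The next lemma is a form of the classical weak-type estimate for Volterra operators \cite{GK}. We include a determinant proof to fix the constant.

\begin{lemma}\label{lem:weak}
For $\lambda>0$, at most $\|f\|_2^2/(\lambda\ln2)$ singular values of $V_f$ exceed $\lambda$.
\end{lemma}

\noindent{\it Proof:} Partition $[0,t_f]$ into intervals of length $\Delta$, and let $\bar f_i$ be the averages of $f$ over them. Let $Z$ be the block lower triangular matrix with blocks $\Delta\bar f_i^*\bar f_j/\lambda$ for $i>j$ and $\Delta\bar f_i^*\bar f_i/(2\lambda)$ for $i=j$. Then $Z+Z^*$ is a Gram matrix, and the diagonal blocks of $Z$ are nonnegative. Hence
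\[
\det(I+Z^*Z)\le\det(I+Z+Z^*+Z^*Z)=|\det(I+Z)|^2\le\exp(2\operatorname{tr}Z)\le\exp(\|f\|_2^2/\lambda).
\]
Each singular value of $Z$ above $1$ contributes a factor larger than $2$ on the left. This proves the bound for $\lambda Z$. Regard $\lambda Z$ as an operator on step functions, extended by zero. As $\Delta\to0$, it converges to $V_f$ in Hilbert--Schmidt norm. The singular values then converge, and the bound passes to the limit. \hfill$\Box$

\medskip
Let $u\in\Ball$. By Gronwall's inequality, all forward and backward transition matrices of $A_u$ have norm at most $\Gamma$. Thus $|X|\le\xi$ and $|P|\le2\Gamma(\xi+\max|X_d|)$. Define $\alpha(t),\chi(t):\mathbb C^m\to\mathcal H$ by
\[
\alpha=\Psi^T[B_1^TP,\dots,B_m^TP],\qquad\chi=\Psi^{-1}G.
\]
Then
\[
\|\alpha\|_2\le2\sqrt{t_f}\,\Gamma^2b\,(\xi+\max|X_d|),\qquad\|\chi\|_2\le\sqrt{t_f}\,\Gamma\,(b\xi+\max\|B\|_F),
\]
so $\|\alpha\|_2\|\chi\|_2\le\kappa$. Since $Y(t)=\Psi(t)\int_0^t\chi v\,ds$, formula \eqref{eq:hess} gives
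\begin{equation}\label{eq:HV}
\nabla^2J(u)\ge I+V+V^*,\qquad(Vv)(t)=\alpha(t)^*\int_0^t\chi(s)v(s)\,ds.
\end{equation}
We work in the complexification, which does not change eigenvalue counts.

If $\alpha$ or $\chi$ vanishes, then $V=0$ and there is nothing to prove. Otherwise, rescale them by reciprocal constants so that their norms agree. Put $f_l=\alpha+i^l\chi$ for $l=0,\dots,3$, where $i=\sqrt{-1}$. Polarization gives
\[
V=\frac14\sum_{l=0}^3i^{-l}V_{f_l},\qquad\sum_{l=0}^3\|f_l\|_2^2=8\|\alpha\|_2\|\chi\|_2\le8\kappa.
\]
By Lemma \ref{lem:weak} with $\lambda=\frac14$, there is a subspace of codimension at most $32\kappa/\ln2\le47\kappa$ on which all four operators $V_{f_l}$ have norm at most $\frac14$. On this subspace $\|Vv\|\le\|v\|/4$, and \eqref{eq:HV} gives $\langle\nabla^2J(u)v,v\rangle\ge\frac12\|v\|^2$. The min-max principle proves the first assertion. The stated consequences follow because $\{J\le J^*+\frac12\}\subset\Ball$ and $\kappa$ is bounded in terms of $M$.

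Finally, suppose that $\mu$ is supported on $q$ points, and let $\nabla^2J(u)v=0$. Let $\eta$ be the first variation of $P$ in the direction $v$. Differentiating \eqref{eq:costate} and \eqref{eq:grad} gives
\[
\dot\eta=-A_u^T\eta-\Big[\sum_jv_jB_j\Big]^TP,\qquad v_j=-\int_K\big[(G^T\eta)_j+P^TB_jY\big]\,d\mu.
\]
Substituting the second formula into the equations for $Y$ and $\eta$ gives a homogeneous linear differential equation for $(Y,\eta)\in\R^{2nq}$, with $Y(0)=0$. If also $\eta(0)=0$, then $Y$, $\eta$ and $v$ all vanish. The linear map $v\mapsto\eta(0)\in\R^{nq}$ is therefore injective on the kernel, and $\nu\le nq$. \hfill$\Box$

\end{document}
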